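# Reduced basis methods with control constraints – exact orders for generic data, and a one-sided variational discretization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear-quadratic elliptic control problems in dimension $d\le3$ with a pointwise lower bound on a distributed control. The data depend analytically on $k$ parameters and are smooth near the free boundary of the active set, which stays inside the domain. Let $m=\min(k,d)$. For almost every small polynomial perturbation of the bound, either the optimality system is linear, or the total error of the greedy method of Ali and Hinze has the exact order $N^{-5/(2m)}$, while the best linear control spaces have the exact order $N^{-3/(2m)}$. We then insert a one-sided reconstruction into the projection formula. For data that are analytic near the free boundary, and suitable reduced spaces, the control error drops to $\exp(-cN^\beta)$. This holds for every $k$ if the free boundary is nondegenerate. For $k=1$ and generic bounds it holds even across changes of topology.

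## 1 Introduction

This work is motivated by an observation of Ali and Hinze [1]. They combined the reduced basis method with variational discretization [10], so that only the state and the adjoint state are reduced. Their experiments needed far smaller spaces than the methods of [4], which also reduce the control. For Lipschitz parameter dependence they proved the error bound $Ch_N^{1/2}$, where $h_N$ is the fill distance of the selected parameters. This is at best $N^{-1/(2k)}$, and it does not distinguish between the two approaches.

We determine how large the advantage is, and show that it can be made much larger. Under the assumptions (A1), (A2) of Section 2, and for a generic bound for which the optimality system is not linear, Theorem 6.1 gives the following.

* The best $N$-dimensional control spaces have error $\asymp N^{-3/(2m)}$.
* The greedy method of [1] has total error $\asymp N^{-5/(2m)}$, and no other choice of spaces improves this order.
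* If the data are analytic near the free boundary, a modified projection formula gives the control error $O(\exp(-cN^{1/(2d+4)}))$ for $k=1$. For $k\ge2$ it gives every order below $4/\min(k-1,d)$.

Components of the active set may appear, merge or vanish as the parameter varies. The third result rests on the fact that the projection formula needs accurate values of the adjoint state only on the inactive set. From that side the adjoint state continues analytically across the free boundary. Its mean values there can be computed by duality from linear problems, which have no moving singularity.

Without constraints the solution is analytic in the parameter [15], and the reduced adjoint induces a linear control space [12]. Slow decay of Kolmogorov widths is known for transported profiles [3] and for control problems with moving targets [14]. The exponent $3/(2d)$ occurs for ReLU ridge functions [18]. In these works the moving feature is prescribed, whereas here it is part of the solution. Exponential convergence for a single boundary control problem was obtained in [19] with $hp$ meshes refined at the switching points. Our one-sided stencils are inspired by ENO reconstruction [9]. Other borrowed arguments are credited where they are used.

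## 2 General setting

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, $\mathcal P=[0,1]^k$, $\alpha>0$, and $Y=H^1_0(\Omega)$ with the norm $\|\nabla\cdot\|$. Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. For $\mu\in\mathcal P$ we consider

$$(\mathbb P)\qquad \min_{u\ge u_a}\ \tfrac12\|y-z\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad y\in Y,\quad \mathcal A(\mu)y=u+f .$$

The operator $\mathcal Ay=-\operatorname{div}(A\nabla y)+b\cdot\nabla y+c_0y$, with symmetric $A$, is elliptic and coercive on $Y$, uniformly in $\mu$. With $S=\mathcal A^{-1}$ the optimality conditions read

$$y=S(u+f),\qquad p=S^*(y-z),\qquad u=u_a+q_+,\qquad q:=-p/\alpha-u_a .$$

Equivalently,

$$q+Kq_+=g,\qquad K:=\alpha^{-1}S^*S,\qquad g:=-u_a-K(u_a+f)+\alpha^{-1}S^*z. \tag{1}$$

Throughout we assume that there are an open set $D\subset\Omega$ and a nonempty compact set $G\subset D$ with the following properties.

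**(A1)** Each of $A,b,c_0,f,z,u_a$ is a finite sum of products of a function of $\mu$, real analytic near $\mathcal P$, and a function of $x$ in $L^\infty(\Omega)\cap C^\infty(D)$.

**(A2)** There is $c_*>0$ with $|q(\mu)|\ge c_*$ a.e. in $\Omega\setminus G$ for all $\mu$.

Thus the free boundary $\Gamma(\mu)=\{x\in D:q(x,\mu)=0\}$ lies in $G$. Assumption (A2) is automatic if $D=\Omega$ and $u_a$ is continuous on $\bar\Omega\times\mathcal P$ with no zero on $\partial\Omega\times\mathcal P$. Indeed, the functions $p(\mu)$ are uniformly Hölder continuous and vanish on $\partial\Omega$ [8, Theorem 8.29].

We fix a finite union $D_1\subset D$ of closed dyadic cubes of equal size, and cutoff functions $\zeta\in C_c^\infty(\operatorname{int}D_1;[0,1])$ and $\zeta_0\in C_c^\infty(D)$ with $\zeta=1$ near $G$ and $\zeta_0=1$ near $D_1$. Let $Z_j$ be the space with norm $\|v\|+\|\zeta_0v\|_{C^j}$. The constants $c,C>0$ never depend on $\mu$ or $N$.

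**Lemma 2.1.**

*(a) The maps $K\in\mathcal L(Y^*,Y\cap Z_1)\cap\mathcal L(L^2,Z_2)$ and $g\in Z_2$ are analytic in $\mu$. So is $B_\chi:=(I+K\chi)^{-1}$, on $L^2$ and on $Z_2$, with bounds that are uniform over all measurable $\chi:\Omega\to[0,1]$.*

*(b) We have $\|q(\mu)-q(\mu')\|_{Z_2}\le L|\mu-\mu'|$. On compact subsets of $D$, the functions $q(\mu)$ are bounded in $C^{4,3/4}$ and the $y(\mu)$ in $C^{2,3/4}$.*

*(c) Up to null sets, $\{q(\mu)>0\}\setminus G$ does not depend on $\mu$.*

*Proof.* Coercivity and the interior $H^j$ estimates persist for complex $\mu$ near $\mathcal P$. Moreover $H^3_{loc}\subset C^1$ and $H^4_{loc}\subset C^2$. This proves (a) for $K$ and $g$. For real $\mu$ we have $K\ge0$ and

$$B_\chi=I-K\chi^{1/2}(I+\chi^{1/2}K\chi^{1/2})^{-1}\chi^{1/2}.$$

A Neumann series extends $B_\chi$ to a fixed complex neighbourhood.

If $q_i+K(q_i)_+=g_i$ for $i=1,2$, then testing the difference with $(q_1)_+-(q_2)_+$ gives

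$$\|(q_1)_+-(q_2)_+\|\le\|g_1-g_2\|. \tag{2}$$

Hence $q_+(\mu)$ is bounded and Lipschitz in $L^2$. Now (b) follows from (1), (a) and the interior Schauder estimates.

By (A2) and (b), the sets in (c) for $\mu$ and $\mu'$ differ by a set of measure at most $C|\mu-\mu'|^2$. Subdividing the segment from $\mu$ to $\mu'$ shows that this measure is zero. ∎

The Kolmogorov width of a set $\mathcal M$ in a Hilbert space $X$ is

$$d_N(\mathcal M)_X=\inf_{\dim V\le N}\ \sup_{v\in\mathcal M}\operatorname{dist}_X(v,V).$$

We set $\mathcal U=\{u(\mu):\mu\in\mathcal P\}$ and $\mathcal Y=\{y(\mu),p(\mu):\mu\in\mathcal P\}$. The next lemma is an elementary affine relative of the result in [5].

**Lemma 2.2.** *Let $F(\mu):X\to X'$ be continuous affine maps that depend analytically on $\mu$.*

*(a) For each subspace $V\subset X$ and each $n$, some space of dimension at most $(n+1)^k(1+\dim V)$ approximates all $F(\mu)v$, $v\in V$, within $Ce^{-cn}(1+\|v\|_X)$.*

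*(b) If $\mathcal M$ is bounded and $d_N(\mathcal M)_X=O(N^{-s})$, then $d_N(\bigcup_\mu F(\mu)\mathcal M)_{X'}=O(N^{-s})$.*

*Proof.* Adding a constant coordinate, we may assume that $F$ is linear. Truncating its tensor Chebyshev expansion gives (a), with error $Ce^{-cn}\|v\|_X$.

For (b), write $v=\sum_{j=0}^Jv_j+O(2^{-sJ})$, where $v_j$ lies in a fixed space of dimension at most $2^{j+1}$ and $\|v_j\|_X\le C2^{-sj}$. Apply (a) to $v_j$ with the least $n_j$ for which $e^{-cn_j}\le2^{-(s+1)(J-j)}$. The total error is $O(2^{-sJ})$. The total dimension is at most $C\sum_j2^j(J-j+1)^k=O(2^J)$. ∎

## 3 The reduced problem and the greedy procedure

For a finite dimensional space $Y_N\subset Y$ let $S_N$ be the Galerkin solution operator. Define $K_N,g_N$ as in (1) with $S_N$ in place of $S$. The reduced optimality system of [1] is

$$y_N=S_N(u_N+f),\qquad p_N=S_N^*(y_N-z),\qquad q_N=-p_N/\alpha-u_a, \tag{3}$$

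$$u_N=u_a+(q_N)_+ . \tag{4}$$

The total error and the estimator are

$$\mathcal E(Y_N,\mu)=\|u-u_N\|+\|y-y_N\|_Y+\|p-p_N\|_Y,$$

$$\Delta(Y_N,\mu)=\|u_N+f-\mathcal Ay_N\|_{Y^*}+\|y_N-z-\mathcal A^*p_N\|_{Y^*}.$$

By [1, Theorem 4.2] we have $c\Delta\le\mathcal E\le C\Delta$, uniformly in $\mu$ and $Y_N$. That theorem is stated for a finite element space $Y$, and its proof applies unchanged to $H^1_0(\Omega)$.

**Algorithm 1** (Greedy procedure of [1], with training set $\mathcal P$). Set $Y_0=\{0\}$. For $N=0,1,\dots$ choose $\mu$ with $\Delta(Y_N,\mu)\ge\frac12\sup_{\mathcal P}\Delta(Y_N,\cdot)$, and set $Y_{N+1}=Y_N+\operatorname{span}\{y(\mu),p(\mu)\}$.

**Lemma 3.1.** *If $d_N(\mathcal Y)_Y=O(N^{-s})$, then Algorithm 1 gives $\sup_\mu\mathcal E(Y_N,\mu)=O(N^{-s})$.*

*Proof.* We combine quasi-best approximation, see [7], with the determinant argument of [6].

*(I) Quasi-best approximation.* Let $\hat y=S_N(u+f)$ and $\hat p=S_N^*(\hat y-z)$. Then $q+K_Nq_+=g_N+(\hat p-p)/\alpha$. Estimate (2) for $K_N$ yields $\|u-u_N\|\le\|p-\hat p\|/\alpha$. By Céa's lemma and the stability of $S_N$,

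$$\mathcal E(Y_N,\mu)\asymp\operatorname{dist}_Y(y,Y_N)+\operatorname{dist}_Y(p,Y_N).$$

Put $\sigma_N=\sup_{v\in\mathcal Y}\operatorname{dist}_Y(v,Y_N)$. It follows that one of the two new snapshots, say $v_N\in Y_{N+1}$, satisfies $\operatorname{dist}_Y(v_N,Y_N)\ge c\sigma_N$.

*(II) The rate.* Let $n\ge2$ be a power of two. Project $v_n,\dots,v_{2n-1}$ onto $Y_n^\perp$, and let $s_1\ge\dots\ge s_n$ be the singular values of the projected family. Then

$$\prod_i s_i\ge(c\sigma_{2n})^n,\qquad \sum_i s_i^2\le n\sigma_n^2,\qquad \sum_{i>n/2}s_i^2\le n\,d_{n/2}(\mathcal Y)^2 .$$

The arithmetic-geometric mean inequality gives $c^2\sigma_{2n}^2\le2\sigma_nd_{n/2}(\mathcal Y)$. So $a_n=n^s\sigma_n$ satisfies $a_{2n}^2\le Ca_n$ and is bounded. ∎

## 4 Convergence analysis

We measure the nondegeneracy of $\Gamma(\mu)$ by the Lipschitz function

$$\omega(\mu)=\min\Big\{1,\ \min_{x\in G}\big(|q(x,\mu)|+|\nabla q(x,\mu)|^2\big)\Big\}.$$

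**Lemma 4.1.** *Let $\omega=\omega(\mu_0)>0$ and $0<h\le c\,\omega$. There are polynomials $\pi_1,\pi_2$ in $\mu$ of degree at most four, with coefficients in $L^2$ and $Y^*$ respectively, such that for $|\mu-\mu_0|\le h$*

$$\|q_+-\pi_1\|\le Ch^{3/2}\omega^{-1/2}$$

*and $q_+-\pi_2$ has the form*

$$\operatorname{div}F_1+F_0,\qquad \|F_1\|\le Ch^{5/2}\omega^{-1},\qquad \|F_0\|\le Ch^{5/2}\omega^{-3/2}. \tag{5}$$

*Moreover, $\mu\mapsto q(\mu)\in Z_2$ is $C^1$ on $\{\omega>0\}$. With $\chi=1_{\{q(\mu)>0\}}$,*

$$\partial_\mu q=B_\chi\big(\partial_\mu g-(\partial_\mu K)q_+\big). \tag{6}$$

*Proof.* Write $q_0=q(\mu_0)$, $\chi=1_{\{q_0>0\}}$, $w=q-q_0$, and

$$R=q_+-\chi q,\qquad R_1=\tfrac12(q_+^2-\chi q^2).$$

Both functions vanish outside $E=\{x\in G:|q_0|\le Lh\}$, and $|R|\le Ch$, $|R_1|\le Ch^2$.

*(I) First order.* On $E$ we have $|\nabla q_0|^2\ge\omega/2$. Cover $G$ by $O(\omega^{-d/2})$ cubes of side $c\sqrt\omega$. On each cube that meets $E$, one partial derivative of $q_0$ has modulus at least $c\sqrt\omega$ throughout. Hence $|E|\le Ch/\omega$ and $\|R\|\le Ch^{3/2}\omega^{-1/2}$.

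By (1), $q=B_\chi(g-KR)$. If $w_1$ is the linear Taylor term of $B_\chi g$ at $\mu_0$, then

$$\|w-w_1\|_{Z_2}\le Ch^{3/2}\omega^{-1/2}. \tag{7}$$

We take $\pi_1=\chi(q_0+w_1)$. Estimate (7) also gives differentiability and (6). The derivative is continuous, because $1_{\{q>0\}}-\chi$ is supported in $E$ and $|E|\to0$ as $h\to0$.

*(II) Second order.* Let $X=\zeta\nabla q_0/\max(|\nabla q_0|^2,\omega/2)$. Then $|X|\le C\omega^{-1/2}$, $|\nabla X|\le C\omega^{-1}$, and $X\cdot\nabla q_0=1$ on $E$. The measure $\delta_\Gamma=X\cdot\nabla\chi$ is supported on $\Gamma(\mu_0)$, where $q=w$. Multiplying the identity $\nabla R_1=R\nabla q-\frac12q^2\nabla\chi$ by $X$ gives

$$R-\tfrac12w^2\delta_\Gamma=\operatorname{div}(R_1X)-R_1\operatorname{div}X-R\,X\cdot\nabla w .$$

By the bound on $|E|$, this has the form (5). For $\phi\in C^1$ we also have

$$\phi\,\delta_\Gamma=\operatorname{div}(\chi\phi X)-\chi\operatorname{div}(\phi X).$$

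By (7), this has the form (5) when $\phi=\frac12(w^2-w_1^2)$. The same identity shows that $R_2=\frac12w_1^2\delta_\Gamma$ satisfies $\|R_2\|_{Y^*}\le Ch^2/\omega\le C$. Thus $R-R_2$ has the form (5), and

$$q_+=\chi B_\chi g+(I-\chi B_\chi K)R_2+(R-R_2)-\chi B_\chi K(R-R_2).$$

The last term has $L^2$ norm at most $C\|R-R_2\|_{Y^*}$, so it can be added to $F_0$. In the first two terms we replace $B_\chi g$ and $B_\chi K$ by their quadratic Taylor polynomials. This defines $\pi_2$ and costs $O(h^3)$ in $L^2$. ∎

The following condition allows $\omega$ to vanish. It is generic by Theorem 6.1.

**(N)** $\displaystyle\int_{\mathcal P}\omega(\mu)^{-10/11}\,d\mu<\infty$.

**Theorem 4.2.** *Suppose that $k\ge d$ or that (N) holds. Then $d_N(\mathcal U)_{L^2}\le CN^{-3/(2m)}$ and $d_N(\mathcal Y)_Y\le CN^{-5/(2m)}$.*

*Proof.* By Lemma 2.2 it suffices to prove these two bounds for the family $q_+(\mu)$, in $L^2$ and in $Y^*$ respectively.

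*(I) The case $k\ge d$.* We use a known property of positive parts, compare [17]. The function $v=(\zeta q)_+$ is uniformly Lipschitz, and $v+C|x|^2$ is convex. Its second differences of step $h\le1$ are therefore $O(h)$ and bounded below by $-Ch^2$. They have integral zero and bounded support. So they are $O(h^2)$ in $L^1$ and $O(h^{3/2})$ in $L^2$.

Consequently, truncating the Fourier series of $v$ on a large cube at frequency $N^{1/d}$ leaves an error $O(N^{-3/(2d)})$ in $L^2$ and $O(N^{-5/(2d)})$ in $Y^*$. The function $\chi=(1-\zeta)1_{\{q>0\}}$ is independent of $\mu$, and $q_+=v+\chi B_\chi(g-Kv)$. Lemma 2.2 finishes this case.

*(II) A partition for $k<d$.* Here $k\le2$. Let $H\le1$ be dyadic, let $h_0\le H$, and let $t(h)\ge h$ for $h\ge h_0$. Start from the uniform partition of $\mathcal P$ with side $H$. Subdivide a cube with side $h$ and centre $\mu_0$ as long as

$$h>h_0\quad\text{and}\quad\omega(\mu_0)<C_1t(h).$$

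For large fixed $C_1$, each final cube either has $h\le h_0$ or admits Lemma 4.1 with $\omega\ge t(h)$. On a subdivided cube we have $\omega\le Ct(h)$ everywhere. By (N), the number of final cubes is at most

$$H^{-k}+C\sum_{h_0<h\le H,\ h\text{ dyadic}}h^{-k}t(h)^{10/11}. \tag{8}$$

On cubes with $h\le h_0$ we approximate $q_+$ by $q_+(\mu_0)$, with $L^2$ error $O(h_0)$. On the other cubes we use $\pi_1$ or $\pi_2$. Each cube contributes a bounded number of basis functions.

*(III) The $L^2$ bound.* Take $h_0=H^{3/2}$ and $t(h)=(h/H)^3$. The error is $O(H^{3/2})$, and (8) is $O(H^{-k})$.

*(IV) The $Y^*$ bound.* Let $r=H^{k/3}$. Add the eigenfunctions of the Dirichlet Laplacian with eigenvalues at most $r^{-2}$. There are $O(r^{-d})=O(H^{-k})$ of them. The $Y^*$ distance of $\operatorname{div}F_1+F_0$ from their span is at most $\|F_1\|+r\|F_0\|$. Take

$$h_0=H^{5/2}/r,\qquad t(h)=(h/H)^{5/2}+h^{5/3}h_0^{-2/3}.$$

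Then the error is $O(H^{5/2}+rh_0)=O(H^{5/2})$ on every final cube.

The first summand of $t$ contributes $O(H^{-k})$ to (8), since $25/11>k$. The second contributes $C\sum h^{50/33-k}h_0^{-20/33}$. For $k=1$ we have $h_0=H^{13/6}$, and this sum is $O(H^{-79/99})$. For $k=2$ we have $h_0=H^{11/6}$, and it is $O(h_0^{-12/11})=O(H^{-2})$. In both cases the dimension is $O(H^{-k})$. ∎

For the lower bounds, the position and slope of the free boundary must vary at one point. This condition is also generic, unless the optimality system is linear.

**(M)** There are $\mu_0\in\operatorname{int}\mathcal P$ with $\omega(\mu_0)>0$ and $x_0\in\Gamma(\mu_0)$ such that $\mu\mapsto(q,\nabla'q)(x_0,\mu)\in\mathbb R^d$ has a derivative of rank $m$ at $\mu_0$. Here $\nabla'$ is the gradient along the tangent plane of $\Gamma(\mu_0)$ at $x_0$.

We now state the first main result.

**Theorem 4.3.** *Assume (M), and assume (N) if $k<d$. Then*

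$$d_N(\mathcal U)_{L^2}\asymp N^{-3/(2m)},\qquad d_N(\mathcal Y)_Y\asymp N^{-5/(2m)},$$

*and the spaces of Algorithm 1 satisfy*

$$\sup_\mu\mathcal E(Y_N,\mu)\asymp\sup_\mu\Delta(Y_N,\mu)\asymp N^{-5/(2m)}.$$

*Proof.* We have $\sup_\mu\mathcal E(Y_N,\mu)\ge d_{2N}(\mathcal Y)_Y$. In view of Theorem 4.2 and Lemma 3.1, only the lower bounds on the widths remain.

*(I) Geometry.* Choose coordinates $(x',x_d)$ with $x_0=0$ and $\nabla q(0,\mu_0)$ pointing in the direction of $x_d$. Consider a small cylinder $B'\times(-\rho,\rho)$, where $B'$ is a ball (a point if $d=1$). For $\mu$ near $\mu_0$ we have $\partial_dq\ge c$ there, and $\Gamma(\mu)$ is a graph $x_d=\gamma_\mu(x')$ with $|\gamma_\mu|<\rho/4$. By Lemma 2.1, $\mu\mapsto\gamma_\mu\in C^2(B')$ is Lipschitz. At $(0,\mu_0)$,

$$\partial_\mu\gamma=-\frac{\partial_\mu q}{\partial_dq},\qquad \partial_\mu\nabla'\gamma=-\frac{\partial_\mu\nabla'q+\partial_d\nabla'q\,\partial_\mu\gamma}{\partial_dq}.$$

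So by (M) the $C^1$ map $\mu\mapsto(\gamma_\mu,\nabla'\gamma_\mu)(0)$ is bi-Lipschitz on some $m$-dimensional cube $\mathcal P_0\ni\mu_0$. After shrinking $B'$, the following holds for all $\mu,\mu'\in\mathcal P_0$ and $w=\gamma_\mu-\gamma_{\mu'}$:

$$\text{one of }|w|,|\partial_1w|,\dots,|\partial_{d-1}w|\text{ is at least }c|\mu-\mu'|\text{ on all of }B'. \tag{9}$$

*(II) The leading singularity.* Let $(v,j)$ be $(u,1)$ or $(y,3)$. We claim that

$$v(\mu)=\kappa_\mu(x')\,(x_d-\gamma_\mu(x'))_+^j+v_0, \tag{10}$$

where $|\kappa_\mu|\ge c$, $\|\kappa_\mu\|_{C^1}\le C$, and $v_0(x',\cdot)$ is uniformly bounded in $C^{j,3/4}$.

For $u$ this is the Taylor expansion of $q$ at the graph, with $\kappa_\mu=\partial_dq$. For $y$ put $\vartheta=-(6A\nabla q\cdot\nabla q)^{-1}$. Then

$$\mathcal A(\vartheta q_+^3)=q_++\vartheta_2q_+^2+\vartheta_3q_+^3$$

with $\vartheta_2,\vartheta_3$ bounded in $C^{1,3/4}$. Schauder estimates on a slightly larger cylinder bound $y-\vartheta q_+^3$ in $C^{3,3/4}$. Expanding $\vartheta q^3$ at the graph gives (10) with $\kappa_\mu=\vartheta(\partial_dq)^3$.

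*(III) Almost orthogonal functions.* Let $\Delta_h$ be the forward difference in $x_d$, and fix $0\ne\eta\in C_c^\infty(B')$. For small $h$ set

$$L_hv=h^{-j-1/2}\,\eta(x')\,1_{\{|x_d|<\rho/2\}}\,\Delta_h^{j+2}v .$$

As a map into $L^2$, it has norm at most $Ch^{-3/2}$ on $L^2$ for $j=1$, and at most $Ch^{-5/2}$ on $Y$ for $j=3$.

The function $\psi(t)=\Delta_1^{j+2}t_+^j$ is continuous, nonzero and compactly supported, and it has mean zero. By (10),

$$L_hv(\mu)=\phi_\mu+O(h^{1/4}),\qquad \phi_\mu=h^{-1/2}\eta\,\kappa_\mu\,\psi\big((x_d-\gamma_\mu)/h\big),\qquad\|\phi_\mu\|\asymp1 .$$

The autocorrelation of $\psi$ has mean zero, so it equals $\Psi'$ for some $\Psi\in C_c^1(\mathbb R)$. Hence

$$(\phi_\mu,\phi_{\mu'})=\int_{B'}\eta^2\kappa_\mu\kappa_{\mu'}\Psi'(w/h)\,dx'.$$

Let $|\mu-\mu'|=Rh$ with $R$ large. In the first case of (9) the integral vanishes. Otherwise we write $\Psi'(w/h)=(h/\partial_iw)\,\partial_i[\Psi(w/h)]$ and integrate by parts. The new integrand is $O(1/R)$, and its support has measure $O(1/R)$. Thus, for all $R\ge0$,

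$$|(\phi_\mu,\phi_{\mu'})|\le C(1+R)^{-2}.$$

*(IV) Counting.* Let $\mu_1,\dots,\mu_M$ be a grid of spacing $h$ in $\mathcal P_0$, so that $M\asymp h^{-m}$. Since $m\le3$, we have $\sum_{i,l}(\phi_{\mu_i},\phi_{\mu_l})^2\le CM$. For an orthogonal projection $P$ of rank at most $N$, the Cauchy–Schwarz inequality for Hilbert–Schmidt operators gives

$$\sum_i\|P\phi_{\mu_i}\|^2=\operatorname{tr}\Big(P\sum_i\phi_{\mu_i}\otimes\phi_{\mu_i}\Big)\le C\sqrt{NM}.$$

Take $h=c'N^{-1/m}$ with $c'$ small, and let $\dim V\le N$. Then some $\phi_{\mu_i}$ has distance at least $c$ from $L_hV$. So $L_hv(\mu_i)$ has distance at least $c/2$ from it, and $\operatorname{dist}(v(\mu_i),V)\ge c/(2\|L_h\|)$. ∎

The upper bound for $k\ge d$ needs no condition on the active sets beyond (A2). The lower bound for $\mathcal U$ applies to every method that takes its controls from one linear space.

## 5 A one-sided reduced problem

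In this section we assume in addition:

**(A3)** The functions of $x$ in (A1) are real analytic in $D$.

**Lemma 5.1.** *There are $c_1,R_0>0$ such that the following holds for every $\mu$.*

*(a) Let $x_0\in D_1$ and $R\le R_0$. If $q$ has no zero in $B(x_0,R)$, then $y,p,q$ extend holomorphically, with bound $C$, to the complex ball of radius $c_1R$ about $x_0$.*

*(b) Let $x_0\in\Gamma(\mu)$ and $\sigma=|\nabla q(x_0)|>0$. On the complex ball of radius $c_1\sigma$ about $x_0$ there is a holomorphic $\tilde q$ with $|\tilde q|\le C$. At real points $\tilde q$ is real and $\tilde q_+=q_+$.*

*Proof.* In $D$ we have $\mathcal A^*q+y/\alpha=g_1$ and $\mathcal Ay=q_++g_2$, with analytic $g_1,g_2$. In case (a) this is a linear elliptic system, and the claim is the interior analyticity estimate of [16] after scaling. For (b) we use a partial hodograph transformation [13] and the parameter trick of [2].

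*(I) Scaling.* Rotate so that $\nabla q(x_0)$ points in the direction of $x_d$. Let $r=\varepsilon\sigma$ with $\varepsilon$ small, and set

$$v_1(\xi)=q(x_0+r\xi)/(r\sigma),\qquad v_2(\xi)=\varepsilon\,y(x_0+r\xi).$$

Then $(v_1,v_2)=(\xi_d,0)+O(\varepsilon)$ in $C^{2,3/4}(B_3)$. Writing $\mathcal A_r$ for $r^2\mathcal A$ in the variable $\xi$,

$$\mathcal A_r^*v_1+v_2/\alpha=\varepsilon g_1,\qquad \mathcal A_rv_2=\varepsilon r^2g_2+\varepsilon r^3\sigma\,(v_1)_+ . \tag{11}$$

The coefficients of both operators are holomorphic for $|\xi|<3$. There they differ by $O(\varepsilon)$ from those of $\mathcal A_0=-A(x_0):D^2$.

*(II) Hodograph transformation.* Introduce the coordinates $\eta=(\xi',v_1(\xi))$ and the unknown $w(\eta)=(\xi_d,v_2)$. Then $w=(\eta_d,0)+O(\varepsilon)$ in $C^{2,3/4}(\bar B_1)$, and (11) becomes

$$F(\eta',w,Dw,D^2w)=\big(0,\ \varepsilon r^3\sigma(\eta_d)_+\big).$$

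The function $F$ is holomorphic and bounded on a fixed complex neighbourhood of the 2-jets of $(\eta_d,0)$. Its linearization at $w$ is within $O(\varepsilon)$ of

$$(\dot w_1,\dot w_2)\mapsto(-\mathcal A_0\dot w_1+\dot w_2/\alpha,\ \mathcal A_0\dot w_2).$$

With zero boundary values, this triangular operator is an isomorphism from $C^{2,1/2}(\bar B_1)^2$ onto $C^{0,1/2}(\bar B_1)^2$. We fix $\varepsilon$, independently of $x_0$ and $\mu$, so that the linearization has a uniformly bounded inverse.

*(III) Tangential analyticity.* Let $\Phi_\tau(\eta)=\eta+\varphi(\eta)(\tau,0)$, where $\varphi\in C_c^\infty(B_1)$ equals one near $0$. For small $\tau\in\mathbb R^{d-1}$ the function $w\circ\Phi_\tau$ has the same boundary values as $w$. By the chain rule it solves a system whose left side depends holomorphically on $\tau$. The right side is unchanged, because $\Phi_\tau$ preserves $\eta_d$.

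The holomorphic implicit function theorem gives a locally unique solution of that system, bounded and holomorphic for complex $|\tau|<c$. The radii of existence and uniqueness are uniform, by the bounds in (II) and Cauchy's estimates. For small real $\tau$ this solution is $w\circ\Phi_\tau$, since $\|w\circ\Phi_\tau-w\|_{C^{2,1/2}}\le C|\tau|^{1/4}$.

Evaluation at $\eta=0$ shows that $w(\tau,0)$ and $Dw(\tau,0)$ have bounded holomorphic extensions to a fixed ball. So the graph $\{v_1=0\}$ and the Cauchy data of $(v_1,v_2)$ on it are analytic, with uniform bounds.

*(IV) Continuation.* Replace $(v_1)_+$ by $v_1$ in (11). The Cauchy–Kovalevskaya theorem gives a solution $(\tilde v_1,\tilde v_2)$ of this linear system with the same Cauchy data. It is bounded and holomorphic on a fixed ball, and real at real points.

By Holmgren's theorem it equals $(v_1,v_2)$ just above the graph. By (a) and analytic continuation it does so above the graph in a fixed small cylinder. Since $\partial_d\tilde v_1(0)=1$, we have $\partial_d\tilde v_1>0$ in a smaller fixed cylinder. There $\tilde v_1<0$ below the graph. Scaling back proves (b). ∎

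**Lemma 5.2.** *For each $n\ge1$, some subspace of $L^2(\Omega\setminus D_1)$ of dimension at most $Cn^{d+k}$ approximates the restrictions of all $q(\mu)$ within $e^{-n}$.*

*Proof.* The set $E=\operatorname{supp}\nabla\zeta$ has positive distance from $G$. By Lemma 5.1(a), piecewise polynomials on a fixed grid approximate $(y,p)$ in $L^2(E)^2$ within $e^{-n}$, using $O(n^d)$ functions.

Let $\chi=1_{\{q>0\}\setminus G}$, which is independent of $\mu$. The pair $(\hat y,\hat p)=(1-\zeta)(y,p)$ solves

$$\mathcal A\hat y+\chi\hat p/\alpha=(1-\zeta)\big(f+(1-\chi)u_a\big)-[\mathcal A,\zeta]y,$$

$$\mathcal A^*\hat p-\hat y=-(1-\zeta)z-[\mathcal A^*,\zeta]p .$$

The commutators are first order operators with smooth coefficients supported in $E$, so they map $L^2(E)$ to $Y^*$. Eliminating $\hat y$ leaves the invertible operator $I+K\chi$. Hence $q|_{\Omega\setminus D_1}$ is an affine function of $(y,p)|_E$ that is analytic in $\mu$. Lemma 2.2(a) gives the claim, after replacing $n$ by a fixed multiple. ∎

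We now construct the method for a nonempty set of parameters $\mathcal P'\subset\mathcal P$. For $x\in D_1$ and $n\ge4$ put

$$\lambda(x)=\min\Big\{1,\ \inf_{\mu\in\mathcal P'}\big(|q(x,\mu)|+|\nabla q(x,\mu)|\big)\Big\},\qquad M_n=\int_{D_1}\frac{dx}{(\lambda+e^{-n/4})^d}.$$

The function $\lambda$ is Lipschitz. Let $\delta>0$ be a small constant, fixed below.

**The cubes.** Starting from the cubes of $D_1$, subdivide a cube $Q$ with side $\ell$ and centre $x_Q$ as long as $\ell>\delta\max(\lambda(x_Q),e^{-n/4})$. The final cubes satisfy $\frac12\delta e^{-n/4}\le\ell\le\delta$. Since their parents were subdivided, $\lambda+e^{-n/4}\le C\ell/\delta$ on each of them. So there are at most $C\delta^{-d}M_n$ cubes. We write $3Q$ for the concentric cube with side $3\ell$.

**The weights.** Let $\pi$ be a univariate polynomial of degree at most $n$, with means $\bar\pi_j$ over $[j-1,j]$ for $1\le j\le2n^2$. On $[0,2n^2]$, Markov's inequality gives $\|\pi'\|_\infty\le\|\pi\|_\infty$. We also have $\|\pi\|_\infty\le\max_j|\bar\pi_j|+\frac12\|\pi'\|_\infty$. Hence $|\pi^{(i)}(0)|\le2\max_j|\bar\pi_j|$ for all $i$. The Hahn–Banach theorem and Taylor's formula yield polynomials $c_j$, independent of $\pi$, with

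$$\pi(t)=\sum_jc_j(t)\bar\pi_j,\qquad\sum_j|c_j(t)|\le2e^{|t|}. \tag{12}$$

**The reconstruction.** Give each cube $Q$ a direction $\nu_Q$, one of the $2d$ signed coordinate vectors. Put $\nu_1=\nu_Q$. Let $\nu_2,\dots,\nu_d$ be $3\nu_Q$ plus one of the coordinate vectors orthogonal to $\nu_Q$, each used once. Split $Q$ into subcubes of side $s=\ell/(16n^2)$. For a subcube with lowest corner $a$, use the coordinates

$$x=a+s\Big(8\nu_Q+\sum_it_i\nu_i\Big).$$

Its *stencil* is the set $t\in[0,2n^2]^d$, which lies in $3Q$. Let $\bar v_j$ be the means of $v$ over the unit cells of the stencil in these coordinates. On the subcube define

$$Tv(x)=\sum_jc_{j_1}(t_1)\cdots c_{j_d}(t_d)\,\bar v_j .$$

On the subcube $|t|\le C$. So (12) gives, with $C$ independent of $n$,

$$\|Tv-v\|_{L^\infty(Q)}\le C\inf_{\deg\pi\le n}\|v-\pi\|_{L^\infty(3Q)}. \tag{13}$$

On $\Omega\setminus D_1$ let $T$ be the orthogonal projection onto a space $W$. We take for $W$ the space of Lemma 5.2 plus the piecewise constants on a grid of side $\delta$.

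**The reduced space.** Let $\nabla_Qv$ denote the mean of $\nabla v$ over $Q$. Let $\mathcal S\subset Y^*$ consist of

* the cell means, for all cubes and all directions,
* the components of all $\nabla_Q$,
* an orthonormal basis of $W$, extended by zero.

For given $Q$ and $\nu_Q$ the cells are lattice translates of one parallelepiped inside $3Q$. Hence, for fixed $\delta$, we have $\#\mathcal S\le C(n^{2d}M_n+n^{d+k})$, and each element has norm at most $Ce^{Cn}$. By Lemma 2.2(a) there is a space $Y_N$ of dimension

$$N\le Cn^k\big(n^{2d}M_n+n^{d+k}\big) \tag{14}$$

such that

$$\operatorname{dist}_Y(Sw,Y_N)+\operatorname{dist}_Y(S^*Sw,Y_N)\le e^{-2n}\qquad\forall\,w\in\mathcal S,\ \mu\in\mathcal P. \tag{15}$$

The *one-sided reduced problem* consists of (3) and, in place of (4),

$$u_N=u_a+(Tq_N)_+ . \tag{16}$$

Only the directions are adapted to the parameter, and the reduced problem finds them itself.

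**Algorithm 2.** Given $\mu$, choose the directions arbitrarily and solve (3), (16). Then repeat the following $\lceil\log_2n\rceil$ times: let each $\nu_Q$ maximize $\nu\cdot\nabla_Qq_N$ among the signed coordinate vectors, and solve (3), (16) again.

We now state the second main result.

**Theorem 5.3.** *Assume (A1)–(A3). There are $\delta,n_0>0$ such that, for $n\ge n_0$ and $Y_N$ satisfying (15), the system (3), (16) has a unique solution for every choice of directions. Algorithm 2 returns an admissible control with*

$$\sup_{\mu\in\mathcal P'}\|u(\mu)-u_N(\mu)\|\le Ce^{-n}.$$

*In particular, if $\mathcal P'$ is compact and $\nabla q\ne0$ on $\Gamma(\mu)$ for all $\mu\in\mathcal P'$, then the spaces in (14) give an error of at most $C\exp(-cN^{1/(2d+2k)})$.*

*Proof.* The constants in parts (I)–(IV) are independent of $\delta$ and $n$. We first take $\delta$ small, and then $n_0$ large.

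*(I) Duality.* Céa's lemma and (15) give $\|(S-S_N)w\|+\|(K-K_N)w\|\le Ce^{-2n}$ for $w\in\mathcal S$. The operators $K$ and $K_N$ are symmetric. Therefore

$$|\langle w,(K-K_N)v\rangle|\le Ce^{-2n}\|v\|,\qquad|\langle w,g-g_N\rangle|\le Ce^{-2n}. \tag{17}$$

Since $\|Tv\|\le C(1+\dim W)^{1/2}\max_{w\in\mathcal S}|\langle w,v\rangle|$ for $v\in Y$, we obtain

$$\|T(K-K_N)\|_{\mathcal L(L^2)}+\|T(g-g_N)\|\le e^{-n}. \tag{18}$$

*(II) Stability.* By (13), Poincaré's inequality and Lemma 2.1(a), we have $\|(T-I)K\|_{\mathcal L(L^2)}\le C\delta$. So $J=TK_N$ satisfies $\|J-K\|_{\mathcal L(L^2)}\le\frac12$, and $I+J$ is coercive.

For $v=u_N-u_a$ the system reads $v=(Tg_N-Jv)_+$. This is a variational inequality for $I+J$ on the cone $v\ge0$. It has a unique solution by the Lions–Stampacchia theorem.

Put $\hat v=(Tg_N-Jq_+)_+$. Then

$$\|v-\hat v\|^2\le-\big(J(v-q_+),v-\hat v\big)\le\tfrac12\|v-\hat v\|^2+C\|\hat v-q_+\|\,\|v-\hat v\|.$$

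By (1) and (18), $\|\hat v-(Tq)_+\|\le Ce^{-n}$. Hence

$$\|u-u_N\|\le C\big(\|(Tq)_+-q_+\|+e^{-n}\big). \tag{19}$$

*(III) Consistency.* Fix $\mu\in\mathcal P'$ and put $\Lambda=10/c_1$. Call $Q$ *critical* if $\ell\le\delta\lambda(x_Q)$ and $\operatorname{dist}(x_Q,\Gamma(\mu))<\Lambda\ell$.

On every cube, (13) gives $|Tq-q|\le C\ell^4$. If $Q$ is not critical, then either $\ell\le\delta e^{-n/4}$, or Lemma 5.1(a) applies with $R=\Lambda\ell$. In the latter case we insert the Taylor polynomial of degree $n$ into (13). In both cases $|Tq-q|\le Ce^{-n}$. On $\Omega\setminus D_1$ the same bound holds in $L^2$, by Lemma 5.2.

Now let $Q$ be critical, and choose $x_0\in\Gamma(\mu)$ with $|x_0-x_Q|<\Lambda\ell$. Then $|\nabla q(x_0)|\ge\lambda(x_0)\ge\ell/(2\delta)$. For small $\delta$, Lemma 5.1(b) and (13) provide $\tilde q$ with

$$\tilde q_+=q_+\ \text{ on }3Q,\qquad|T\tilde q-\tilde q|\le Ce^{-n}\ \text{ on }Q .$$

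Moreover, $\sigma:=|\nabla_Qq|\ge\ell/(4\delta)$, and $|\nabla q-\nabla_Qq|\le\sigma/10$ on $3Q$.

Call the direction *right* if $\nu_Q\cdot\nabla_Qq\ge\sigma/2$, and suppose that it is. On $3Q$ we then have $\nu_Q\cdot\nabla q\ge0.4\sigma$ and $|\nabla q|\le1.1\sigma$, so $q$ increases along every $\nu_i$. For $x$ in a subcube and $\bar x$ in its stencil,

$$q(\bar x)\ge q(a+8s\nu_Q)\ge q(x)+(3.2-1.1\sqrt3)\,\sigma s>q(x)+\sigma s .$$

There are two cases.

* If $q(x)\ge-\sigma s$, then $q=\tilde q>0$ on the stencil. So $Tq(x)=T\tilde q(x)$, and $|(Tq)_+(x)-q_+(x)|\le Ce^{-n}$.
* If $q(x)<-\sigma s$, then (13) and Jackson's theorem give $|Tq-q|\le C\ell^2/n^2\le C\delta\sigma s<\sigma s$. So both positive parts vanish at $x$.

Let $\ell_*$ be the largest side of a critical cube whose direction is not right, with $\ell_*=0$ if there is none. By (19) we have shown that

$$\|u-u_N\|\le C(e^{-n}+\ell_*^4). \tag{20}$$

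*(IV) Updating the directions.* We have $q-q_N=K(v-q_+)+(g-g_N)-(K-K_N)v$. By Lemma 2.1(a), (17) and (20),

$$|\nabla_Q(q-q_N)|\le C(e^{-n}+\ell_*^4).$$

The new direction satisfies $\nu_Q\cdot\nabla_Qq_N\ge|\nabla_Qq_N|/\sqrt3$. It is therefore right whenever $|\nabla_Q(q-q_N)|\le\sigma/25$. If it is not right on a critical cube, then

$$\ell\le4\delta\sigma\le C\delta(e^{-n}+\ell_*^4)\le\tfrac12(e^{-n}+\ell_*^4).$$

Since $\ell\ge\frac12\delta e^{-n/4}\ge e^{-n}$, this gives $\ell\le\ell_*^4$.

After $j$ updates we thus have $\ell_*\le\delta^{4^j}$. For $j=\lceil\log_2n\rceil$ this is less than the side of every cube. So $\ell_*=0$, and (20) is the claimed bound. In the last statement of the theorem $\lambda$ is bounded below, so $M_n\le C$ and $N\le Cn^{2d+2k}$. ∎

**Remark 1.** Under (M), the reduced state $y_N$ still obeys the algebraic lower bound from Section 4. Fixed outputs do not, because for $l\in Y^*$

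$$\langle l,y-y_N\rangle=(S^*l,u-u_N)+\big((S^*-S_N^*)l,\,u_N+f\big).$$

Adding $O(n^k)$ functions to $Y_N$ makes this $O(e^{-n})$.

## 6 Generic data and an example

We now remove the hypotheses (N) and (M) and bound $M_n$. Genericity is understood through a finite dimensional family of perturbations, in the spirit of [11].

**Theorem 6.1.** *Assume (A1) and (A2). There are an integer $n_*$ and a ball $\mathcal B$ about zero in the space of polynomials $\theta(x,\mu)$, of degree at most $n_*$ in $x$ and at most one in $\mu$, with the following property. For almost every $\theta\in\mathcal B$, the problem with the bound $u_a-\theta$ satisfies (a) and (b), with constants depending on $\theta$.*

*(a) If some $q(\mu)$ takes both signs on a component of $D$, then all conclusions of Theorem 4.3 hold. Otherwise $q_+=\chi q$ with an indicator function $\chi$ independent of $\mu$, and the optimality system is linear.*

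*(b) If (A3) holds, then Algorithm 2, with $\mathcal P'=\mathcal P$ and the spaces in (14), satisfies*

$$\sup_{\mu\in\mathcal P}\|u-u_N\|\le\begin{cases}C\exp(-cN^{1/(2d+4)}),&k=1,\\[1mm] C_sN^{-s}\quad\text{for every }s<4/\min(k-1,d),&k\ge2.\end{cases}$$

*Proof.* Write $q_\theta$ for the perturbed solution, $j_xv=(v,\nabla v)(x)\in\mathbb R^{d+1}$, and $\mathbf P$, $\mathbf E$ for probability and expectation under the uniform measure on $\mathcal B$.

*(I) A density bound.* The perturbation replaces $g$ by $g+(I+K)\theta$. By (1) and (2),

$$q_{\theta+\phi}-q_\theta=\phi+Kr,\qquad\|r\|\le\|\phi\|+\|(I+K)\phi\|. \tag{21}$$

The operator $K:L^2\to L^\infty$ is uniformly bounded [8, Theorem 8.15]. So (A2) persists, with the same $G$, on a small ball $\mathcal B$. The bounds of Lemma 2.1 are uniform on $\mathcal B$. Moreover $|j_xKr|\le C_0\|\phi\|$ for $x\in D_1$, where $C_0$ depends only on $K$.

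For each $x\in D_1$ there is a $(d+1)$-dimensional space $V_x$ of polynomials in the space variable with

$$C_0\|\phi\|<\tfrac12|j_x\phi|\qquad\text{for }0\ne\phi\in V_x. \tag{22}$$

To find it, cut off the affine functions in a small ball about $x$, and approximate them in $C^1(\bar\Omega)$ by polynomials. Inequality (22) persists at nearby points. So finitely many spaces suffice, and they determine $n_*$.

By (21) and (22), the map $\theta\mapsto j_xq_\theta(\mu)$ is injective with a uniformly Lipschitz inverse on each coset of $V_x$. Fubini's theorem gives

$$\mathbf P\big(|q_\theta(x,\mu)|\le s,\ |\nabla q_\theta(x,\mu)|\le t\big)\le Cs\,t^d. \tag{23}$$

*(II) Condition (N).* Let $0<t<1$, and take a $t$-net of $G$ with $O(t^{-d})$ points. If $\omega(\mu)\le t^2$, then $|q|\le Ct^2$ and $|\nabla q|\le Ct$ at some point of the net. By (23), $\mathbf P(\omega(\mu)\le t^2)\le Ct^2$. Hence $\mathbf E\int_{\mathcal P}\omega^{-10/11}<\infty$. Almost surely (N) holds, and $\omega>0$ at all rational parameters.

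*(III) Condition (M).* Fix a rational $\mu_0\in\operatorname{int}\mathcal P$, and write $\theta=\theta_0(x)+\sum_i(\mu-\mu_0)_i\theta_i(x)$. The function $q_\theta(\mu_0)$ depends only on $\theta_0$. Suppose that $\omega(\mu_0)>0$ and that there is a point $x_0\in\Gamma(\mu_0)$. By (6),

$$\partial_{\mu_i}q_\theta(\mu_0)=B_\chi(I+K)\theta_i+\text{terms depending only on }\theta_0 .$$

The function $w=B_\chi(I+K)\phi$ equals $\phi+K(\phi-\chi w)$. Testing its equation with $\chi w$ gives $\|\chi w\|\le\|(I+K)\phi\|$. So $w$ has the form (21). By (22), the affine map $\theta_i\mapsto j_{x_0}\partial_{\mu_i}q_\theta(\mu_0)$ is onto $\mathbb R^{d+1}$.

Hence the $d\times k$ matrix in (M) has full rank for almost all $(\theta_1,\dots,\theta_k)$. The exceptional $\theta$ form a Borel set, so Fubini's theorem applies. Almost surely, (M) holds as soon as $\Gamma(\mu_0)\ne\emptyset$ for some rational interior $\mu_0$.

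A sign change on a component of $D$ persists at nearby parameters, so it produces such a $\mu_0$. Suppose there is no sign change. Then on each component $D'$ the function $q(\mu)$ has, apart from zeros, the sign that it has on $D'\setminus G$. That sign is independent of $\mu$ by Lemma 2.1(c). This proves (a).

*(IV) The size of $M_n$.* Using a $t$-net of $\mathcal P$ in (23), we get $\mathbf P(\lambda(x)\le t)\le C\min(1,t^{d+1-k})$. Put $m'=\min(k-1,d)$. Summation over dyadic $t$ yields $\mathbf EM_n\le Cn\,e^{nm'/4}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $M_n\le Cn^3e^{nm'/4}$ for all $n$.

Thus (14) gives $N\le Cn^{2d+4}$ for $k=1$, and $N\le Cn^Ce^{nm'/4}$ for $k\ge2$. Theorem 5.3 proves (b). ∎

**Example 1** (Birth of an inactive set). Let $k=1$, $\mathcal Ay=-(1+\mu)\operatorname{div}\nabla y$, $f=0$, $u_a=1$, and $z=\mu z_0$ with a large constant $z_0$. Then (A1)–(A3) hold with $D=\Omega$.

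At $\mu=0$ the maximum principle gives $q=g\le-1$, so the constraint is active everywhere. At $\mu=1$ the function $g$ is positive somewhere. By (1) so is $q$, while $q=-1$ on $\partial\Omega$. This change of topology survives every small perturbation of $u_a$.

For almost every small $\theta$, the dimensions needed for a uniform accuracy $\varepsilon$ are as follows.

| Method | Quantity | Dimension |
|---|---|---|
| Best linear control space | control error | $\asymp\varepsilon^{-2/3}$ |
| Algorithm 1 | total error or estimator | $\asymp\varepsilon^{-2/5}$ |
| Algorithm 2 | control error | $O(\log^{2d+4}(1/\varepsilon))$ |

## 7 Conclusions

Under (A1), (A2) and for generic bounds with a free boundary, the method of [1] is order optimal among linear approximations of the state and the adjoint state. Its total error improves on the best linear control space by exactly the factor $N^{-1/m}$. For analytic data, the one-sided formula (16) goes beyond these orders for the control. With one parameter and a generic bound, or with nondegenerate free boundaries, a polylogarithmic dimension suffices.

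The results have the following limits.

* They concern the continuous problem with Dirichlet conditions and one bound. Free boundaries that meet $\partial\Omega$ or a jump of the data are not covered, so the theorems do not apply directly to the two test problems of [1].
* The lower bound for Algorithm 1 is for its total error and its estimator. Its control error alone may be smaller.
* The offline construction in Section 5 uses the function $\lambda$. We estimate dimensions only, and make no claim about computing times or the optimality of the exponents for Algorithm 2.
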